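# How many neighbours it takes to destabilize the one-cluster state of pulse-coupled oscillators with a quadratically vanishing phase response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical pulse-coupled oscillators whose phase response curve $Z$ vanishes at the spike together with its first derivative, with $Z''(0),Z''(2\pi)>0$. Put $\rho=Z''(2\pi)/Z''(0)$. Lücken and Yanchuk showed that synchrony of $N$ globally coupled oscillators is unstable when $N-1>\rho$. We prove that in any connected network with symmetric nonnegative weights, instability requires an oscillator with more than $\rho/11.1$ neighbours. This follows from a criterion for local asymptotic stability that holds for all strongly connected weighted networks. For equal weights on any connected undirected graph of maximal degree $\Delta$, synchrony is unstable if $\rho<5\Delta/36$ and asymptotically stable if $\rho\ge3\Delta$. For all large $\rho$ we construct a symmetric weighted network with $\Delta\le(1-c)\rho$, where $c>0$ is absolute, in which synchrony is unstable although no perturbation of fixed shape grows at quadratic order.

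## 1 Introduction

Whether a population of oscillators can keep firing in unison depends on the individual units and on their wiring. Usually the two influences are separated by linearizing at the synchronous, or one-cluster, state. Several neuron models, however, hardly respond to input during a spike, so that their phase response curve (PRC) is flat there [1, 3]. All multipliers of the one-cluster state then equal one, for every network, and stability is decided by nonlinear terms.

Lücken and Yanchuk [1] found that such a PRC makes the one-cluster state of a large globally coupled population unstable: an oscillator that fires slightly early is driven further ahead by the pulses of all the others. Here we ask how far this instability extends beyond global coupling. For equal weights on an undirected graph, we show that the threshold is determined, up to absolute factors, by the maximal degree. The corresponding lower bound on the degree survives any choice of symmetric weights. We also show that the globally coupled population is not extremal, because a second mechanism, repeated overtaking, needs fewer neighbours.

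### 1.1 Pulse-coupled oscillators near synchrony

Mirollo and Strogatz [4] proved almost global synchronization for globally coupled integrate-and-fire oscillators. Goel and Ermentrout [5] obtained linear stability conditions in terms of the slopes of the PRC at the spike. General topologies were treated by Timme and Wolf [6] for delayed pulses and by Katriel [7] for smooth interactions. The criteria in [5–7] rest on first-order terms, which vanish in our setting.

The closest results are those of [1] and [2, Sec. 6.1]. They use the quadratic terms along two-cluster perturbations of a globally coupled population. These perturbations keep their shape, so the dynamics reduces to one dimension. A general network has no such reduction, and its firing order is not preserved. We know of no earlier stability criterion for general networks in this degenerate case.

### 1.2 System description

The phases $\varphi_1,\dots,\varphi_N$, $N\ge2$, increase with unit speed. When $\varphi_j$ reaches $2\pi$, it is reset to $0$ and the other phases jump:

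$$\varphi_i\mapsto\varphi_i+w_{ij}Z(\varphi_i).\tag{1}$$

Simultaneous pulses are applied one after another, in order of increasing weight. Throughout, $w_{ij}\ge0$, $w_{ii}=0$, and the graph of positive weights is strongly connected. The network is *symmetric* if $w_{ij}=w_{ji}$. In that case $\Delta$ is the largest number of neighbours of an oscillator, counted without weights.

We always assume that $Z\in C^2[0,2\pi]$ and

$$Z(0)=Z'(0)=Z(2\pi)=Z'(2\pi)=0,\qquad Z''(0)>0,\quad Z''(2\pi)>0,\tag{2}$$

and we put

$$\rho=Z''(2\pi)/Z''(0).$$

For the family $Z_\beta$, $0<\beta<1$, of [1], one has $\rho=(1-\beta)^2/\beta^2$.

Stability is meant locally, in the sense of Lyapunov, and modulo a common phase shift. The *width* of a nearly synchronous state is its largest phase difference.

### 1.3 The network as a parameter

For each oscillator $i$, consider the equations

$$d^i_i=0,\qquad \sum_k w_{jk}\,(d^i_j-d^i_k)_+^2=1\quad(j\ne i),\tag{3}$$

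where $u_+=\max(u,0)$. This is the graph $p$-eikonal equation with $p=2$. On a strongly connected weighted graph it has a unique solution, which is nonnegative [8, Theorem 2.12]. One may think of $d^i_j$ as the lag of oscillator $j$ when $i$ tows the network at unit speed. Define

$$R=\max_i\sum_j w_{ij}\,(d^i_j)^2 .$$

**Theorem 1.** *Assume (2), and let $C_*=(11+5\sqrt5)/2<11.1$. In every strongly connected network with $\rho\ge C_*R$, the one-cluster state is asymptotically stable. The width of each sufficiently small nonzero perturbation is of exact order $1/n$ after $n$ periods.*

The term $k=i$ in (3) gives $w_{ji}(d^i_j)^2\le1$. Hence

$$R\le\Delta\quad\text{for every symmetric network.}$$

The same bound holds on an undirected graph with the normalized weights $w_{ij}=\varkappa/\deg i$. The next result shows that the linear dependence on $\Delta$ cannot be improved on any graph.

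**Theorem 2.** *Assume (2), and let $\mathcal G$ be a connected undirected graph of maximal degree $\Delta$.*

*(a) With equal weights on the edges of $\mathcal G$, the one-cluster state is unstable if $\rho<5\Delta/36$ and asymptotically stable if $\rho\ge3\Delta$.*

*(b) If $\rho<\Delta$, it is unstable for some positive symmetric weights on the edges of $\mathcal G$.*

*(c) On the unidirectional ring with equal weights, $R=(N-1)^2$, and the one-cluster state is unstable if $\rho<R$.*

By (c), the degree cannot replace $R$ in directed networks. For global coupling with equal weights the threshold is exactly $\rho=\Delta=N-1$ (see Sec. 3.1). This suggests that Theorem 1 might hold whenever $\rho>R$. It does not.

**Theorem 3.** *There are $c>0$ and $\rho_0$ such that every PRC satisfying (2) with $\rho\ge\rho_0$ admits a connected symmetric network with $\Delta\le(1-c)\rho$ whose one-cluster state is unstable.*

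Thus, for large $\rho$, the least maximal degree $\Delta_{\min}$ of an unstable symmetric network satisfies

$$\rho/C_*<\Delta_{\min}\le(1-c)\rho .$$

Theorems 1 and 2 are proved in Secs. 3 and 4. The network of Theorem 3 is described in Sec. 5 and analysed in the Appendix.

## 2 Quadratic approximation of the return map

Write $\varphi_i=\pi+x_i$. A common shift of the $x_i$ is a shift of time, so we work in $X=\mathbb R^N/\mathbb R(1,\dots,1)$. The width $D(x)=\max x_i-\min x_i$ is a norm on $X$.

For small $D$, the oscillators fire in volleys, each oscillator once per volley. Let $K$ map the state before a volley to the state after it. Put $b=Z''(2\pi)/2$ and

$$h(u)=u^2\quad(u\le0),\qquad h(u)=u^2/\rho\quad(u\ge0).$$

If $i$ is ahead of $j$ by the signed amount $u$ when $j$ fires, it jumps by $b\,w_{ij}h(u)+o(u^2)$. All differences change by $O(D^2)$ during the volley. Therefore

$$K(x)=x+bF(x)+o(D(x)^2),\qquad F_i(x)=\sum_jw_{ij}h(x_i-x_j).\tag{4}$$

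We study the associated differential equation

$$\dot x_i=F_i(x)=Q_i(x)+\rho^{-1}P_i(x),\tag{5}$$

$$Q_i(x)=\sum_jw_{ij}(x_j-x_i)_+^2,\qquad P_i(x)=\sum_jw_{ij}(x_i-x_j)_+^2 .$$

Here $Q_i$ is the *pull* from oscillators ahead of $i$, and $P_i$ is the *push* from those behind. The field $F$ is $C^1$ and nonnegative. If $x(t)$ is a solution, so is $\lambda x(\lambda t)$ for $\lambda>0$. By strong connectivity, $\sum_iQ_i$ vanishes only when $D=0$. Homogeneity then gives

$$\sum_iQ_i(x)\ge c_0D(x)^2\tag{6}$$

with $c_0>0$ depending on the network.

**Lemma 1.** *(a) Suppose there are $C$ and $\theta\in[0,1)$ such that every solution of (5) with $D(x(0))=1$ satisfies $x_i(t)-x_i(0)\le C(1+t)^\theta$ for all $i$, as long as it exists. Then the one-cluster state is asymptotically stable, and $D(K^nx)$ is of exact order $1/n$ for small $x\ne0$.*

*(b) Let $X_0\subset X$ be a subspace invariant under $K$ and (5). Let $\mathcal C\ne\{0\}$ be a closed cone in $X_0$, not necessarily convex. Let $\nu$ be continuous, positively homogeneous of degree one, and positive on $\mathcal C\setminus\{0\}$. Suppose that every solution starting in $\mathcal C\setminus\{0\}$ reaches an interior point of $\mathcal C$, relative to $X_0$, where $\nu$ exceeds its initial value. Then the one-cluster state is unstable.*

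*Proof.* By (4), the sequence $\xi_n=\delta^{-1}K^n(\delta\xi)$ satisfies

$$\xi_{n+1}=\xi_n+b\delta F(\xi_n)+o(\delta)$$

uniformly on bounded sets. This is Euler's scheme for (5) with an additional error $o(\delta)$ per step. By the discrete Gronwall inequality, it converges as $\delta\to0$, uniformly over any bounded family of solutions on bounded time intervals.

(a) The coordinates are nondecreasing, so the assumed bound makes the solutions global. By (6),

$$c_0\int_0^TD^2\,dt\le NC(1+T)^\theta .$$

For a fixed large $T$, each of these solutions therefore reaches $D\le1/4$ by time $T$. They are uniformly bounded in $X$ on $[0,T]$.

Consequently, an orbit of $K$ with small initial width $\delta$ reaches width at most $\delta/2$ within $C_1/\delta$ steps, and has width at most $C_1\delta$ meanwhile. Repeating this gives asymptotic stability. Summing the geometric bounds on the halving times gives $D(K^nx)=O(1/n)$. Finally, (4) implies $1/D(Kx)\le1/D(x)+O(1)$, which is the matching lower bound.

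(b) The set $\mathcal C\cap\{\nu=1\}$ is compact. Cover it by finitely many compact pieces, each carried at some fixed time into $\operatorname{int}\mathcal C\cap\{\nu>1\}$. By convergence of the scheme, there is $c_1>0$ such that every small nonzero $x\in\mathcal C$ has an iterate in $\mathcal C$ with $\nu\ge(1+c_1)\nu(x)$. Its orbit therefore leaves a fixed neighbourhood of $0$. ∎

## 3 Stability of the one-cluster state in an arbitrary network

### 3.1 Perturbations of fixed shape do not decide stability

For global coupling with weight $w$, the first oscillator has speed at most $w(N-1)D^2/\rho$ in (5), and the last has speed at least $wD^2$. If $\rho>N-1$, it follows that $\int D^2dt$ is bounded, so Lemma 1(a) applies with $\theta=0$. If $\rho<N-1$, the two-cluster perturbation of [1, Sec. 3.2] grows.

In a general network, the analogue of that perturbation is a solution $\xi\neq0$ of $F(\xi)=\lambda\xi$ in $X$, with $\lambda\ge0$. *No such solution exists when $\rho>R$.*

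Indeed, let $\xi_i$ be a largest coordinate, $u_j=\xi_i-\xi_j$, and $V=F_i(\xi)=P_i(\xi)/\rho$. Then $Q_j(\xi)\le F_j(\xi)=V-\lambda u_j\le V$, and $V>0$ by (6). For $\mu>1$, a maximum of $u_j-\mu\sqrt V d^i_j$ at some $j\ne i$ would give $Q_j(\xi)\ge\mu^2V$ by (3). Hence $u\le\sqrt V d^i$, so $V\le RV/\rho$, a contradiction.

By Theorem 3, excluding these perturbations does not prove stability. We must control solutions whose leader keeps changing. We do so with a Lyapunov functional of the whole past of the solution.

### 3.2 The push is bounded by the past speed

Take a state of width one, represented by $\xi\in[1,2]^N$. Fix $\tau>0$ with $1/\tau\ge\max_i\sum_jw_{ij}$. We give the state an artificial past: set $x(t)=t\xi/\tau$ for $0\le t\le\tau$, and let $x$ solve (5) for $t\ge\tau$, on its maximal interval of existence.

The path $x$ is continuous, piecewise $C^1$ and nondecreasing in each coordinate. Its left derivative satisfies

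$$x(0)=0,\qquad \dot x_j(t^-)\ge Q_j(x(t))\quad(t>0).\tag{7}$$

Define the largest mean speed over intervals ending at $t$:

$$m_i(t)=\sup_{0\le s<t}\frac{x_i(t)-x_i(s)}{t-s}\in(0,\infty).$$

**Lemma 2.** *For all $i$ and $t>0$, one has $P_i(x(t))\le R\,m_i(t)$.*

*Proof.* Fix $i$, $t$ and $\mu>1$. Write $m=m_i(t)$ and

$$y_j(s)=x_i(t)-m(t-s)-\mu\sqrt m\,d^i_j,\qquad 0\le s\le t.$$

By the definition of $m$, we have $y_i\le x_i$ on $[0,t]$. Also $y_j(0)\le y_i(0)\le0=x_j(0)$.

Suppose that $x_j(s)-y_j(s)$ has a negative minimum over all pairs $(j,s)$. At the minimum, $j\ne i$, $s>0$ and $\dot x_j(s^-)\le m$. Moreover, $x_k-x_j\ge y_k-y_j$ at time $s$ for every $k$. Hence

$$Q_j(x(s))\ge Q_j(y(s))=\mu^2m>m,$$

contrary to (7). Thus $x\ge y$. Taking $s=t$ and $\mu\to1$ gives $x_i(t)-x_j(t)\le\sqrt m\,d^i_j$, which proves the lemma. ∎

### 3.3 A Lyapunov functional with memory

For a reference speed $U>0$, let

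$$B_i(t,U)=\max_{0\le s\le t}\,\bigl[x_i(t)-x_i(s)-U(t-s)\bigr].$$

This is the backlog of a queue with cumulative input $x_i$ and service rate $U$. It is nonnegative, and it is positive exactly when $U<m_i(t)$. With $\alpha=(\sqrt5-1)/4$, set

$$H_i(t)=\int_0^\infty B_i(t,U)\,\alpha U^{\alpha-1}\,dU,\qquad H(t)=\max_iH_i(t).$$

On a compact time interval, $B_i$ vanishes for large $U$ and is Lipschitz in $t$, uniformly in $U$. In particular, $H$ is continuous.

A bound on $H$ is a Hölder estimate in time. The idea of seeking such an estimate comes from Hamilton–Jacobi equations with rough coefficients, where it is obtained from a reverse Hölder inequality along optimal paths [9]. The following argument uses a maximum principle instead.

**Lemma 3.** *If $\rho\ge C_*R$, then $H$ is nonincreasing for $t\ge\tau$.*

*Proof.* Fix $t>\tau$ and an index $i$ with $H_i(t)=H(t)$. Put $m=m_i(t)$. Let $\langle\cdot\rangle$ denote the average with respect to the probability measure $m^{-\alpha}\alpha U^{\alpha-1}dU$ on $(0,m)$.

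For $U<m$, let $s_U$ be the largest maximizer in the definition of $B_i(t,U)$. It satisfies $s_U<t$, and it is nondecreasing in $U$, hence measurable. If $s_U>0$, maximality gives $\dot x_i(s_U^-)\le U$. If $s_U=0$, then $x(s_U)=0$. In both cases, (7) yields

$$Q_i(x(s_U))\le U.\tag{8}$$

*Bound on the pull.* Using $s_U$ as a competitor for another oscillator $j$, we obtain

$$B_j(t,U)\ge B_i(t,U)+(x_j-x_i)(t)-(x_j-x_i)(s_U).$$

Since $m^\alpha\langle B_j\rangle\le H_j\le H_i=m^\alpha\langle B_i\rangle$, averaging gives

$$(x_j-x_i)_+(t)\le\bigl\langle(x_j-x_i)_+(s_U)\bigr\rangle .$$

Take the Euclidean norm in $j$ with weights $w_{ij}$. Minkowski's inequality and (8) give

$$\sqrt{Q_i(x(t))}\le\bigl\langle\sqrt{Q_i(x(s_U))}\bigr\rangle\le\langle\sqrt U\rangle .$$

Together with Lemma 2, this shows that

$$\dot x_i(t)\le\langle\sqrt U\rangle^2+Rm/\rho.\tag{9}$$

*Derivative of the functional.* For $U<m$ and $0<\delta<t-s_U$, the time $s_U$ is also a competitor at $t-\delta$. Therefore

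$$B_i(t,U)-B_i(t-\delta,U)\le x_i(t)-x_i(t-\delta)-U\delta .$$

For $U\ge m$ the left side is nonpositive. The difference quotients are uniformly bounded, and $H(t-\delta)\ge H_i(t-\delta)$. By Fatou's lemma and (9),

$$\limsup_{\delta\downarrow0}\frac{H(t)-H(t-\delta)}{\delta}\le m^\alpha\bigl(\dot x_i(t)-\langle U\rangle\bigr)\le m^\alpha\Bigl(\frac{Rm}{\rho}-\bigl[\langle U\rangle-\langle\sqrt U\rangle^2\bigr]\Bigr).$$

The square bracket is the variance of $\sqrt U$. It equals

$$m\Bigl(\frac{\alpha}{\alpha+1}-\frac{4\alpha^2}{(2\alpha+1)^2}\Bigr)=\frac{m\,\alpha}{(\alpha+1)(2\alpha+1)^2}=\frac m{C_*}.$$

Thus the continuous function $H$ has a nonpositive upper left Dini derivative at every $t>\tau$, and it is nonincreasing. ∎

### 3.4 Decay of perturbations

Taking $s=0$ in the definition of $B_i$ gives

$$H_i(t)\ge\int_0^\infty(x_i(t)-Ut)_+\,\alpha U^{\alpha-1}dU=\frac{x_i(t)^{\alpha+1}}{(\alpha+1)\,t^{\alpha}} .$$

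On the other hand, Lemma 3 gives $H(t)\le H(\tau)\le2(2/\tau)^\alpha$. Hence

$$x_i(t)\le C\,t^{\alpha/(\alpha+1)}\qquad(t\ge\tau),$$

with $C$ independent of $\xi$. Lemma 1(a) now proves Theorem 1. ∎

## 4 Thresholds on a given graph

We now prove Theorem 2. Derivatives of maxima and minima are taken from the right.

**Escape of the best-connected oscillator.** Let oscillator $1$ have degree $\Delta$. Give its edges weight $1$ and all other edges weight $\eta>0$. Put

$$g=x_1-\max_{j\ne1}x_j,\qquad s=\max_{j\ne1}x_j-\min_{j\ne1}x_j,$$

and consider the cone $\mathcal C=\{s\le kg\}$, where $k>0$.

In this cone, $\dot x_1\ge(\Delta/\rho)g^2$. An oscillator attaining $\max_{j\ne1}x_j$ has speed at most

$$g^2+\eta(\Delta/\rho)s^2\le A(\Delta/\rho)g^2,\qquad A=\rho/\Delta+\eta k^2 .$$

The minimum does not decrease, so

$$\dot g\ge(1-A)(\Delta/\rho)g^2,\qquad\dot s\le A(\Delta/\rho)g^2 .$$

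If $A<k/(1+k)$, both $g$ and $kg-s$ increase strictly on $\mathcal C\setminus\{0\}$. Lemma 1(b) then applies with $\nu=g$.

For $\eta=1$ and $k=1/3$, the condition reads $\rho/\Delta<1/4-1/9=5/36$. A common factor in the weights only rescales time in (5), so this proves the instability in (a). If $\rho<\Delta$, choose $k$ large and then $\eta$ small. This proves (b).

**Stability for equal weights.** Let all edges have weight $1$, and let $\rho\ge3\Delta$. We bound the speeds by the distance to a barrier, in the spirit of the estimates for homogeneous equations in [10]. Put $v=F(x)$, $k=2/5$, and

$$W(x)=\max_i\bigl(x_i+\sqrt{v_i}/k\bigr).$$

Then $x_j\le W$ and $v_j\le k^2(W-x_j)^2$ for all $j$.

Let $D(x)>0$, and let $i$ attain the maximum. If $v_i=0$, every neighbour has $x_j=x_i=W$ and hence $v_j=0$. Connectivity would then give $D=0$. So $v_i>0$, and by homogeneity we may assume $W-x_i=1$ and $v_i=k^2$.

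Write $u_j=x_j-x_i$ for the neighbours ahead of $i$, and $g_j=x_i-x_j$ for those behind. Then

$$k^2=\sum u_j^2+\rho^{-1}\sum g_j^2,\qquad \dot v_i=2\sum u_j(v_j-v_i)+2\rho^{-1}\sum g_j(v_i-v_j).$$

A neighbour ahead has $u_j\le k$ and $v_j\le k^2(1-u_j)^2$. A neighbour behind has $v_j\ge g_j^2$. Therefore

$$\begin{aligned}\frac{d}{dt}\Bigl(x_i+\frac{\sqrt{v_i}}k\Bigr)=v_i+\frac{\dot v_i}{2k^2}&\le-\sum u_j^2(1-u_j)+\frac1\rho\sum\Bigl(g_j+g_j^2-\frac{g_j^3}{k^2}\Bigr)\\&\le-\frac{12}{125}+\frac1\rho\sum\psi(g_j),\end{aligned}$$

where $\psi(g)=g+\frac85g^2-\frac{25}4g^3$. For $g\ge0$,

$$\frac{77}{270}-\psi(g)=\Bigl(g-\frac13\Bigr)^2\Bigl(\frac{25}4g+\frac{77}{30}\Bigr)+\frac g{60}\ge0 .$$

The derivative is thus at most $-12/125+77/810<0$, and $W$ is nonincreasing. Solutions starting in $[0,1]^N$ are uniformly bounded, so Lemma 1(a) applies with $\theta=0$. This completes (a).

**The unidirectional ring.** Let oscillator $j+1$ receive pulses from $j$, cyclically, with weight $1$. Equation (3) is solved by $d^i_{i+j}=j$ for $0\le j<N$, so $R=(N-1)^2$.

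In the cone where the gaps $g_j=x_j-x_{j+1}$, $1\le j<N$, are nonnegative, (5) becomes

$$\dot g_1=\rho^{-1}\Bigl(\sum_jg_j\Bigr)^2-g_1^2,\qquad\dot g_j=g_{j-1}^2-g_j^2\quad(j>1).$$

The cone is invariant, and all gaps of a nonzero solution are positive for $t>0$. If $\rho<(N-1)^2$, choose $1=a_1>\dots>a_{N-1}>0$ with $(\sum a_j)^2>\rho$. Then $\gamma=\min_jg_j/a_j$ satisfies $\dot\gamma\ge c_2\gamma^2$ for some $c_2>0$. The width is therefore unbounded along the solution, and Lemma 1(b) applies with $\nu=D$. This proves (c). ∎

## 5 Instability by repeated overtaking

In (5), a hub followed by almost $\rho$ leaves is pushed nearly as fast as its leaves are pulled. Its speed therefore decays very slowly, as if it had inertia. When such a hub is towed from far behind, it passes the leader at a higher speed than the leader's own. We arrange three groups of hubs so that they do this in turn.

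Fix a small $\sigma>0$ and an integer $n$ with

$$n\ge\sigma^{-4},\qquad 1-\sigma^2\le\varepsilon:=n^2/\rho\le1.\tag{10}$$

For each $i\in\mathbb Z/3$, take a class $A_i$ of $n$ hubs, a class $L_i$ of $n^3$ leaves, and a class $M_i$ of $n^2$ relays. Add one central relay $o$. The edges are undirected:

- Each hub in $A_i$ is joined to its own $n^2$ leaves in $L_i$, with weight $\sigma^{-2}$.
- Each hub is joined to $o$, with weight $\sigma$.
- Each relay in $M_i$ is joined to $n$ leaves in $L_i$ with weight $\sigma$, and to $n$ leaves in $L_{i+1}$ with weight $n^{-1/2}$. This is done so that each leaf in $L_i$ has exactly one neighbour in $M_i$ and one in $M_{i-1}$.

The network is connected. Its degrees are $n^2+1$, $3$, $2n$ and $3n$, so $\Delta=n^2+1$.

The Appendix shows that, for a sufficiently small absolute $\sigma$, the one-cluster state is unstable whenever (10) holds. Theorem 3 follows by taking $n=\lceil\sqrt{(1-\sigma^2)\rho}\,\rceil$. For large $\rho$, this choice satisfies (10) and gives $\Delta\le(1-\sigma^2/2)\rho$.

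## 6 Conclusions

For PRCs satisfying (2), the instability found in [1] is an effect of the number of neighbours. With equal weights it occurs on every connected undirected graph with $\Delta>36\rho/5$, and on none with $\Delta\le\rho/3$. For example, the PRC $Z_\beta$ with $0<\beta\le0.22$ gives stable synchrony on equally weighted square grids of every size, although large globally coupled populations are unstable. No choice of symmetric weights produces instability when $\Delta\le\rho/C_*$.

Testing perturbations of fixed shape gives the exact threshold for global coupling, but it can miss the instability of other networks. The best constant in Theorem 1 is strictly larger than $1$ and at most $C_*$; we have not determined it. Our stability results are local, with a basin that may depend on the network. We do not claim a converse of Theorem 1 for each individual weighted network.

## 7 Appendix: Existence of an unstable cone

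**Proposition.** *For all sufficiently small $\sigma$, the one-cluster state of the network of Sec. 5 is unstable under (2) and (10).*

*Proof.* Members of one class receive the same pulses from each class. Hence the subspace $X_0$ of states that are constant on classes is invariant under $K$ and (5). Denote the values on $A_i$, $L_i$, $M_i$ and $o$ by $z_i$, $\zeta_i$, $y_i$ and $y_o$. On $X_0$, equation (5) reads

$$\begin{aligned}\dot z_i&=n^2\sigma^{-2}h(z_i-\zeta_i)+\sigma h(z_i-y_o),\\ \dot\zeta_i&=\sigma^{-2}h(\zeta_i-z_i)+\sigma h(\zeta_i-y_i)+n^{-1/2}h(\zeta_i-y_{i-1}),\\ \dot y_i&=n\sigma\,h(y_i-\zeta_i)+n^{1/2}h(y_i-\zeta_{i+1}),\\ \dot y_o&=n\sigma\sum_ih(y_o-z_i).\end{aligned}$$

As coordinates on $X_0$ we use the differences of the $z_i$, together with

$$g_i=\frac{z_i-\zeta_i}\sigma,\qquad e_i=y_i-\max(\zeta_i,\zeta_{i+1}),\qquad e_o=y_o-\max_jz_j .$$

This change of coordinates is a positively homogeneous homeomorphism. Where all $g_i>0$,

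$$\begin{aligned}\dot z_i&=\varepsilon g_i^2+\sigma h(z_i-y_o),\\ \dot g_i&=-\frac{1-\varepsilon}{\sigma}g_i^2+h(z_i-y_o)-h(\zeta_i-y_i)-\frac{h(\zeta_i-y_{i-1})}{\sigma\sqrt n}.\end{aligned}\tag{11}$$

**The relays follow their targets.** Suppose that $(z,g)$, modulo a shift of $z$, lies in a fixed compact set with all $g_i>0$. Suppose also that the four errors satisfy $|e|\le\sqrt\sigma$. The constants in this step depend only on the compact set.

All speeds $\dot z_i,\dot\zeta_i$ lie in an interval $[c_3,C_3]$ with $c_3>0$. A relay with $e\le-\sqrt\sigma/2$ has speed at least $\min(n\sigma,\sqrt n)\,\sigma/4\ge1/(4\sigma)$. A relay with $e\ge0$ has no neighbour ahead of it, so its speed is $O(n/\rho)=O(1/n)$.

For small $\sigma$, each $|e|$ therefore decreases strictly while it lies in $[\sqrt\sigma/2,\sqrt\sigma]$. Hence $|e|<\sqrt\sigma$ at all positive times, as long as $(z,g)$ stays in the compact set. By (10), system (11) then differs by $O(\sqrt\sigma)$ from

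$$\dot z_i=g_i^2,\qquad\dot g_i=\bigl(\max_jz_j-z_i\bigr)^2-(z_{i+1}-z_i)_+^2 .\tag{12}$$

This system is locally Lipschitz, homogeneous and cyclically symmetric, and it has $\dot g_i\ge0$.

**One overtaking.** Start (12) at a moment when group $1$ overtakes group $3$:

$$z_1=z_3,\quad z_1-z_2=\ell\ge0,\quad g_1=1,\quad g_3=p\in[0,\tfrac45],\quad g_2=q\in[0,\tfrac23].$$

While group $1$ leads, $g_1$ and $g_3$ are constant, and $z_1-z_3=kt$ with $k=1-p^2\in[9/25,1]$. The variables $r=z_1-z_2$ and $g=g_2$ satisfy

$$\dot r=1-g^2,\qquad\dot g=f(r,t):=r^2-(r-kt)_+^2 .$$

For $r\ge0$, the function $f$ is nondecreasing in $t$, and

$$\min(r,kt)^2\le f(r,t)\le r^2.\tag{13}$$

We have $\dot r(0)>0$. While $r>0$, the function $g$ increases strictly and $r$ is strictly concave. There is no blow-up during this time, because $r\le\ell+t$.

If $g$ never exceeded $1$, then $r$ would be nondecreasing, and (13) would force $g\to\infty$. So $g$ passes $1$, and $r$ reaches its maximum $r_*$ at that moment. Afterwards $r$ reaches zero transversally at a finite time $T$, with $G:=g(T)>1$. Both $T$ and $G$ are continuous in $(p,q,\ell)$.

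At time $T$, group $2$ overtakes group $1$. After relabelling cyclically and dividing by $G$, the state has the initial form with parameters

$$(p',q',\ell')=(1/G,\;p/G,\;kT/G).\tag{14}$$

**The speed is amplified.** Let $E(g)=g^3/3-g$. Then $\frac d{dt}E(g)=-f(r,t)\,\dot r$.

Each value of $r$ in $(\ell,r_*)$ is passed first upwards and later downwards, and $f$ is at least as large on the second passage. Values in $(0,\ell)$ are passed only downwards. Hence $E(G)\ge E(q)$, that is,

$$G^2+Gq+q^2\ge3 .$$

For $G\le5/4$ and $q\le2/3$, the left side is at most $409/144<3$. Therefore

$$G>5/4.\tag{15}$$

**A trapping box.** Integrating over the upward passage and using (13), we find

$$r_*^3/3\ge E(q)-E(1)\ge E(2/3)-E(1)=8/81 .$$

Thus $r_*\ge2/3$, and concavity gives $r\ge1/6$ on $[T/4,3T/4]$. If $T\ge2$, then also $kt\ge1/6$ on this interval, so (13) gives $G\ge T/72$. If $T<2$, then $\ell'<2$. In both cases $0<\ell'\le72$.

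By compactness, there are $\Gamma$ and $\ell_0>0$ such that $G<\Gamma$ and $\ell'>\ell_0$ on $[0,\frac45]\times[0,\frac23]\times[0,73]$. By (15), the map (14) sends the box

$$\Omega=[\Gamma^{-1},\tfrac45]\times[\Gamma^{-2},\tfrac23]\times[\ell_0,73]$$

into its interior.

**Return to the network.** Let $\mathcal C_1\subset X_0$ consist of $0$ and the states with $g_1>0$ such that

$$\frac{(g_3,\;g_2,\;z_1-z_2)}{g_1}\in\Omega,\qquad|z_1-z_3|\le\sqrt\sigma\,g_1,\qquad|e|\le\sqrt\sigma\,g_1$$

for all four errors $e$. Let $\mathcal C$ be the union of $\mathcal C_1$ and its two cyclic images. This is a closed cone, and $\nu=\max_ig_i$ is positive on $\mathcal C\setminus\{0\}$.

By symmetry and homogeneity, it suffices to consider a solution of (5) starting in $\mathcal C_1$ with $g_1=1$. Compare it with the solution of (12) having the same $(p,q,\ell)\in\Omega$.

These reference solutions, continued for a short uniform time beyond $T$, lie in a compact set on which all $g_i\ge\Gamma^{-2}$. Apply the relay estimate on a compact neighbourhood of this set with all $g_i>0$. For small $\sigma$, Gronwall's inequality shows that the $(z,g)$-component of the true solution stays in this neighbourhood, within $O(\sqrt\sigma)$ of the reference solution. The estimate is uniform in the initial point and in $n,\rho$ satisfying (10).

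By transversality, the true solution has $z_2=z_1$ at a time close to $T$. For small $\sigma$, at that time $g_2>1$, all errors satisfy $|e|<\sqrt\sigma$, and the relabelled and normalized parameters lie in the interior of $\Omega$. The solution has thus reached an interior point of $\mathcal C$ with $\nu>1$. Lemma 1(b) completes the proof. ∎
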